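\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}

\newcommand{\EXPTIME}{\textit{EXPTIME}}
\newcommand{\bs}{\backslash}
\newcommand{\To}{\Rightarrow}

\title{A short proof of the exponential time bound for\\ Nonassociative Lambek Calculus with classical logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The logic BFNL combines Nonassociative Lambek Calculus, including the constant 1, with classical propositional logic. P\l{}aczek proved that its finitary consequence relation is decidable in exponential time, using prime filters to characterize partial residuated Boolean algebras. We give a short, self-contained proof that uses neither prime filters nor partial algebras. It consists of two elementary lemmas and one run of Pratt's elimination procedure on sets of subformulas. The running time is \(2^{O(N)}\) on inputs of length \(N\). A separate reduction from modal logic shows that the problem is \EXPTIME-hard.
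\end{abstract}

\section{Introduction and preliminaries}

Nonassociative Lambek Calculus (NL), due to Lambek \cite{lambek}, is the logic of a product \(\otimes\) and its two residuals \(\bs\) and \(/\). Adding a unit for the product and the connectives of classical logic gives Boolean Full Nonassociative Lambek Calculus (BFNL). Its models are the following algebras.

\begin{definition}
A \emph{residuated Boolean algebra} is a Boolean algebra \((M,\vee,\wedge,\neg,\top,\bot)\) with binary operations \(\otimes,\bs,/\) and an element \(1\) such that, for all \(a,b,c\in M\), we have \(1\otimes a=a=a\otimes 1\) and
\[
\text{(RES)}\qquad a\otimes b\leq c \iff b\leq a\bs c \iff a\leq c/b.
\]
\end{definition}

We use two standard consequences of (RES). First, \(a\otimes(a\bs b)\leq b\) and \((b/a)\otimes a\leq b\). Second, \(\otimes\) preserves finite joins, including the empty join \(\bot\), in each argument. In particular, it is monotone.

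The \emph{finitary consequence relation} of a logic consists of the pairs formed by a finite set of sequents and a sequent derivable from it. For NL it is decidable in polynomial time \cite{buszkoL}, whereas for NL with lattice connectives it is undecidable \cite{chvalovsky}. Buszkowski and Farulewski \cite{bf} obtained decidability for distributive and Boolean extensions of NL. Kaminski and Francez \cite{kf} proved the finite model property for NL with classical logic by filtration; see also \cite{buszko2021}. Shkatov and Van Alten \cite{shkatov}, building on \cite{vanalten}, proved the \EXPTIME{} upper bound for the bounded distributive extension, with or without the unit. P\l{}aczek \cite{placzek} adapted their method to BFNL, and treated the intuitionistic case as well in \cite{placzekBSL}.

The algorithm of \cite{placzek} lists all partial structures up to a given size, tests which of them embed into residuated Boolean algebras, and tries all valuations in those that do. The test is justified by a representation theorem, which rests on three constructions of prime filters by the Kuratowski--Zorn lemma. The time bound obtained there is \(2^{O(N^3)}\) for inputs of length \(N\).

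In this paper we prove the same theorem without these steps, and with the bound \(2^{O(N)}\). In any countermodel, the values of the input subformulas generate a finite Boolean algebra. Its atoms can take the place of prime filters, and every witness we need is then supplied by one fact: \(\otimes\) distributes over finite joins. The assumptions are imposed directly on sets of subformulas, so there are no structures or valuations to list. The unit costs two extra assumptions and one clause in a definition.

The tools are known, and our contribution is to show that they suffice. Elimination of types is due to Pratt \cite{pratt}, and complex algebras to J\'onsson and Tarski \cite{jt}. Passing to a finite Boolean subalgebra goes back to McKinsey \cite{mckinsey}, and relating atoms by consistency is the method of Kozen and Parikh \cite{kp}. Conditions (R1)--(R3) and (W1)--(W3) below are the usual ones for the Lambek connectives. They appear for prime filters in \cite{shkatov,placzek}, where an elimination procedure serves as a subroutine of the embeddability test.

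Section 2 recalls the sequent system and its algebraic completeness. Section 3 contains the two lemmas. Section 4 derives the upper bound from them. It ends with the matching lower bound, which was left open in \cite{placzek} for the logic with 1 and plays no part in the proof of the upper bound.

\section{Sequent system}

We use the system of \cite{placzek}, which follows \cite{galatos}. \emph{Formulas} are built from variables and \(1,\top,\bot\) by \(\otimes,\bs,/,\wedge,\vee,\neg\). \emph{Bunches} are built from formulas by two binary operations, the comma with unit \(\epsilon\) and the semicolon with unit \(\delta\). We write \(\Gamma[\Delta]\) for a bunch with a distinguished occurrence of \(\Delta\). A \emph{sequent} \(\Gamma\To C\) consists of a bunch and a formula. The axioms are
\[
A\To A,\qquad \epsilon\To 1,\qquad \Gamma\To\top,\qquad \Gamma[\bot]\To C,\qquad A\wedge\neg A\To\bot,\qquad \top\To A\vee\neg A.
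\]
The rules are associativity, exchange, weakening and contraction for the semicolon, in any context, together with cut and the logical rules:
\begin{gather*}
\frac{\Delta\To A\quad \Gamma[A]\To C}{\Gamma[\Delta]\To C}\qquad
\frac{\Gamma[(A,B)]\To C}{\Gamma[A\otimes B]\To C}\qquad
\frac{\Gamma\To A\quad \Delta\To B}{\Gamma,\Delta\To A\otimes B}\\[1ex]
\frac{\Gamma[B]\To C\quad \Delta\To A}{\Gamma[(\Delta,A\bs B)]\To C}\qquad
\frac{A,\Gamma\To B}{\Gamma\To A\bs B}\qquad
\frac{\Gamma[B]\To C\quad \Delta\To A}{\Gamma[(B/A,\Delta)]\To C}\qquad
\frac{\Gamma,A\To B}{\Gamma\To B/A}\\[1ex]
\frac{\Gamma[(A;B)]\To C}{\Gamma[A\wedge B]\To C}\qquad
\frac{\Gamma\To A\quad \Gamma\To B}{\Gamma\To A\wedge B}\qquad
\frac{\Gamma[A]\To C\quad \Gamma[B]\To C}{\Gamma[A\vee B]\To C}\qquad
\frac{\Gamma\To A_i}{\Gamma\To A_1\vee A_2}\\[1ex]
\frac{\Gamma[\Delta]\To C}{\Gamma[\Delta']\To C}\quad\text{where \(\Delta'\) is \((1,\Delta)\), \((\Delta,1)\), \((\top;\Delta)\) or \((\Delta;\top)\).}
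\end{gather*}
We write \(\Phi\vdash\Gamma\To C\) if \(\Gamma\To C\) is derivable with the sequents of \(\Phi\) as additional axioms. These are not closed under substitution.

Let \(f(\Gamma)\) be the formula obtained by reading comma, semicolon, \(\epsilon\), \(\delta\) as \(\otimes,\wedge,1,\top\). A \emph{model} is a residuated Boolean algebra \(\mathbf M\) with a homomorphism \(\mu\) from the algebra of formulas to \(\mathbf M\). The sequent \(\Gamma\To C\) is \emph{true} in it if \(\mu(f(\Gamma))\leq\mu(C)\). A \emph{model of \(\Phi\)} is one in which all sequents of \(\Phi\) are true.

The following standard fact is also the starting point of \cite{placzek}, where it is used without proof. We include the usual Lindenbaum--Tarski argument.

\begin{proposition}\label{complete}
\(\Phi\vdash\Gamma\To C\) if, and only if, \(\Gamma\To C\) is true in every model of \(\Phi\).
\end{proposition}

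\begin{proof}
The axioms are true and the rules preserve truth, by the laws of the algebra and because the value of \(\Gamma[\Delta]\), as a function of the value of \(\Delta\), preserves finite joins.

For the converse, note that \(\Gamma\To C\) and \(f(\Gamma)\To C\) are interderivable: use the left rules in one direction, and cut with the derivable sequent \(\Gamma\To f(\Gamma)\) in the other. Preorder the formulas by \(\Phi\vdash A\To B\) and take the quotient. It is a bounded lattice, and the left rule for \(\vee\) in the context \((A;\_)\) makes it distributive. By the axioms for negation, \(\neg A\) represents the unique complement of \(A\). Each of \(A\otimes B\To C\), \(B\To A\bs C\) and \(A\To C/B\) is interderivable with \(A,B\To C\). Hence \(\otimes,\bs,/\) are well defined on the quotient and satisfy (RES). The axiom and rules for 1 make its class a unit. With the quotient map as \(\mu\), the true sequents are exactly those derivable from \(\Phi\).
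\end{proof}

\section{Stable sets of types}

In this section we describe countermodels by sets of subformulas. Fix a finite set \(\Phi\) of sequents and a sequent \(G\To C\). Applying \(f\), we may assume that all antecedents are formulas. We may also assume that \(\Phi\) contains
\begin{equation}\label{unit}
\top\To 1\otimes\top\qquad\text{and}\qquad \top\To\top\otimes 1,
\end{equation}
since these sequents are true in every model. Let \(S\) be the set of all subformulas occurring in \(\Phi\) or in \(G\To C\).

\subsection{Types}

In the next two definitions, each condition applies whenever the formulas named in it belong to \(S\).

\begin{definition}
A \emph{type} is a set \(x\subseteq S\) such that:
\begin{itemize}
\item[(T1)] \(x\) respects the classical truth tables: \(\top\in x\); \(\bot\notin x\); \(\neg A\in x\) iff \(A\notin x\); \(A\wedge B\in x\) iff \(A\in x\) and \(B\in x\); \(A\vee B\in x\) iff \(A\in x\) or \(B\in x\);
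\item[(T2)] if \(A\To B\) belongs to \(\Phi\) and \(A\in x\), then \(B\in x\).
\end{itemize}
For types \(x,y,z\) we write \(R(x,y,z)\) if the following hold:
\begin{itemize}
\item[(R1)] if \(A\in x\) and \(B\in y\), then \(A\otimes B\in z\);
\item[(R2)] if \(A\in x\) and \(A\bs B\in y\), then \(B\in z\);
\item[(R3)] if \(B/A\in x\) and \(A\in y\), then \(B\in z\);
\item[(R4)] if \(1\in x\), then \(y=z\); if \(1\in y\), then \(x=z\).
\end{itemize}
\end{definition}

\begin{definition}
A set \(W\) of types \emph{supports} a type \(w\) if the following hold:
\begin{itemize}
\item[(W1)] if \(A\otimes B\in w\), then \(R(x,y,w)\) for some \(x,y\in W\) with \(A\in x\) and \(B\in y\);
\item[(W2)] if \(A\bs B\notin w\), then \(R(x,w,z)\) for some \(x,z\in W\) with \(A\in x\) and \(B\notin z\);
\item[(W3)] if \(B/A\notin w\), then \(R(w,y,z)\) for some \(y,z\in W\) with \(A\in y\) and \(B\notin z\).
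\end{itemize}
The set \(W\) is \emph{stable} if it supports all its members. It \emph{refutes} \(G\To C\) if some member contains \(G\) but not \(C\).
\end{definition}

\subsection{From a model to a stable set}

\begin{lemma}\label{to-types}
If \(G\To C\) is false in a model \((\mathbf M,\mu)\) of \(\Phi\), then some stable set refutes \(G\To C\).
\end{lemma}

\begin{proof}
Let \(\mathbf D\) be the Boolean subalgebra of \(\mathbf M\) generated by \(\mu(S)\). It is finite, so each of its elements is a finite join of its atoms. It need not be closed under \(\otimes\); all products below are taken in \(\mathbf M\). For an atom \(\alpha\) of \(\mathbf D\), put
\[
t_\alpha=\{A\in S:\alpha\leq\mu(A)\},
\]
and let \(W\) be the set of all \(t_\alpha\). Each \(t_\alpha\) satisfies (T1) because \(\alpha\) is an atom, and (T2) because the sequents of \(\Phi\) are true. Some atom lies below \(\mu(G)\wedge\neg\mu(C)\neq\bot\), so \(W\) refutes \(G\To C\).

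We claim that, for all \(a,b,c\) in \(\mathbf D\),
\begin{equation}\label{key}
\text{if }(a\otimes b)\wedge c\neq\bot,\text{ then }R(t_\alpha,t_\beta,t_\gamma)\text{ for some atoms }\alpha\leq a,\ \beta\leq b,\ \gamma\leq c.
\end{equation}
Write \(a,b,c\) as joins of atoms and distribute. This gives atoms \(\alpha\leq a\), \(\beta\leq b\), \(\gamma\leq c\) with \((\alpha\otimes\beta)\wedge\gamma\neq\bot\). Any element of \(\mathbf D\) above \(\alpha\otimes\beta\) has a nonzero meet with the atom \(\gamma\), and so lies above \(\gamma\). The hypotheses of (R1), (R2), (R3) place \(\alpha\otimes\beta\) below, respectively,
\[
\mu(A)\otimes\mu(B)=\mu(A\otimes B),\qquad
\mu(A)\otimes\mu(A\bs B)\leq\mu(B),\qquad
\mu(B/A)\otimes\mu(A)\leq\mu(B),
\]
so their conclusions follow. If \(1\in t_\alpha\), then \(\alpha\otimes\beta\leq 1\otimes\beta=\beta\), so \(\gamma\leq\beta\), that is, \(\gamma=\beta\). Symmetrically, \(1\in t_\beta\) gives \(\gamma=\alpha\). This proves (R4) and the claim.

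Now let \(\omega\) be an atom and \(w=t_\omega\). The hypotheses of (W1), (W2), (W3) give, respectively,
\[
(\mu(A)\otimes\mu(B))\wedge\omega\neq\bot,\qquad
(\mu(A)\otimes\omega)\wedge\neg\mu(B)\neq\bot,\qquad
(\omega\otimes\mu(A))\wedge\neg\mu(B)\neq\bot.
\]
Indeed, the first meet equals \(\omega\). By (RES), the other two conditions restate \(\omega\not\leq\mu(A\bs B)\) and \(\omega\not\leq\mu(B/A)\). In each case \eqref{key} supplies the required types, since the only atom below \(\omega\) is \(\omega\) itself. Hence \(W\) is stable.
\end{proof}

\subsection{From a stable set to a model}

Let \(R\) be any ternary relation on a set \(W\). The \emph{complex algebra} of \((W,R)\) is the Boolean algebra of all subsets of \(W\) with the operations
\begin{align*}
X\otimes Y&=\{z\in W: R(x,y,z)\text{ for some }x\in X,\ y\in Y\},\\
X\bs Z&=\{y\in W: X\otimes\{y\}\subseteq Z\},\\
Z/Y&=\{x\in W: \{x\}\otimes Y\subseteq Z\}.
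\end{align*}
It satisfies (RES): each of \(X\otimes Y\subseteq Z\), \(Y\subseteq X\bs Z\) and \(X\subseteq Z/Y\) says that \(z\in Z\) whenever \(R(x,y,z)\), \(x\in X\) and \(y\in Y\). In general it need not have a unit.

\begin{lemma}\label{to-model}
If a stable set \(W\) refutes \(G\To C\), then \(G\To C\) is false in a model of \(\Phi\) based on the complex algebra of \((W,R\cap W^3)\).
\end{lemma}

\begin{proof}
Put \([A]=\{x\in W:A\in x\}\). By (T1), the map \(A\mapsto[A]\) respects the Boolean connectives and constants within \(S\). For formulas in \(S\) we also have
\[
[A\otimes B]=[A]\otimes[B],\qquad [A\bs B]=[A]\bs[B],\qquad [B/A]=[B]/[A].
\]
In the first equality, (R1) gives \(\supseteq\) and (W1) gives \(\subseteq\). In the other two, (R2) and (R3) give \(\subseteq\), while (W2) and (W3) give \(\supseteq\).

We show that \([1]\) is a unit. Let \(X\subseteq W\). By (R4), \([1]\otimes X\subseteq X\). By \eqref{unit} and (T2), \(W=[1\otimes\top]=[1]\otimes W\). So for each \(z\in X\) there are \(x\in[1]\) and \(y\in W\) with \(R(x,y,z)\), and (R4) forces \(y=z\). Thus \(X\subseteq[1]\otimes X\). Symmetrically, \(X\otimes[1]=X\).

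The complex algebra is therefore a residuated Boolean algebra. Put \(\mu(p)=[p]\) for every variable \(p\). By induction, \(\mu(A)=[A]\) for all \(A\in S\). The sequents of \(\Phi\) are true by (T2), and \([G]\not\subseteq[C]\) because \(W\) refutes \(G\To C\).
\end{proof}

\section{The bounds of complexity}

\begin{theorem}\label{main}
The finitary consequence relation of BFNL is in \EXPTIME. It can be decided in deterministic time \(2^{O(N)}\), where \(N\) is the total length of the assumptions and the goal sequent.
\end{theorem}

\begin{proof}
Prepare \(\Phi\), \(G\To C\) and \(S\) as in Section 3. Then \(n=|S|\) is \(O(N)\). By Proposition \ref{complete} and Lemmas \ref{to-types} and \ref{to-model}, \(\Phi\vdash G\To C\) if, and only if, no stable set refutes \(G\To C\).

Let \(W_0\) be the set of all types, and compute
\[
W_{i+1}=\{w\in W_i: W_i\text{ supports }w\}
\]
until \(W_{k+1}=W_k\). The set \(W_k\) is stable. It also contains every stable set \(V\): if \(V\subseteq W_i\), then \(W_i\) supports every member of \(V\), so \(V\subseteq W_{i+1}\). Hence \(\Phi\vdash G\To C\) if, and only if, every type in \(W_k\) that contains \(G\) contains \(C\).

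We find \(W_0\) by testing the \(2^n\) subsets of \(S\). There are at most \(2^n+1\) rounds, since each round but the last removes a type. A round examines at most \(2^{3n}\) triples of types for each formula of \(S\). Every test of a subset or a triple takes time polynomial in \(N\), so the total time is \(2^{O(N)}\).
\end{proof}

For the logic without 1, whose algebras are not required to have a unit, the same proof works after deleting \eqref{unit}, (R4) and the arguments about the unit.

We finish with the lower bound for the logic with 1. We use a theorem of Chen and Lin \cite{chenlin}, the hardness of the consistency problem for theories over the modal logic K, in its semantic form: it is \EXPTIME-hard to decide, given a finite set \(\Sigma\) of formulas in \(\neg,\wedge,\Diamond\), whether some nonempty Kripke model makes all of \(\Sigma\) true at every state. Our translation is a relativized form of the one with which Lin and Ma \cite{linma} proved \textit{PSPACE}-hardness for Boolean extensions of NL.

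\begin{proposition}
The finitary consequence relation of BFNL is \EXPTIME-hard, and hence \EXPTIME-complete.
\end{proposition}

\begin{proof}
Let \(A\mapsto A^*\) fix the variables, commute with \(\neg\) and \(\wedge\), and satisfy \((\Diamond A)^*=(\neg 1)\otimes(\neg 1\wedge A^*)\). Put \(\Phi=\{\neg 1\To A^*:A\in\Sigma\}\). We show that \(\Sigma\) has a Kripke model as above if, and only if, \(\Phi\nvdash\neg 1\To\bot\). This suffices, since \(\Phi\) is computable in polynomial time and \EXPTIME{} is closed under complement.

Let \((U,Q,V)\) be such a Kripke model, and take \(e\notin U\). On \(U\cup\{e\}\), consider the relation consisting of \((e,u,u)\) and \((u,e,u)\) for all \(u\in U\cup\{e\}\), and \((v,v,u)\) whenever \(uQv\). Its complex algebra has the unit \(\{e\}\). Put \(\mu(p)=V(p)\). Then \(\mu(\neg 1)=U\) and, by induction, \(U\cap\mu(A^*)\) is the set of states satisfying \(A\). So this is a model of \(\Phi\) in which \(\neg 1\To\bot\) is false.

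Conversely, suppose \(\Phi\nvdash\neg 1\To\bot\). By Proposition \ref{complete} and Lemmas \ref{to-types} and \ref{to-model}, \(\Phi\) has a model on the complex algebra of some \((W,R)\) in which \(U=\mu(\neg 1)\) is nonempty. For \(u,v\in U\), let \(uQv\) mean that \(R(x,v,u)\) for some \(x\in U\). Put \(V(p)=U\cap\mu(p)\). Again by induction, \(U\cap\mu(A^*)\) is the set of states of \((U,Q,V)\) satisfying \(A\). Thus all of \(\Sigma\) is true at every state.
\end{proof}

\end{document}
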